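\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dvg}{div}
\newcommand{\st}{\operatorname{subject\ to}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}

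\title{Hardness of Trust-Region Steps in Integer Optimal Control
with Fractional Perimeter Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust-region algorithms for integer optimal control compute their steps by
minimizing a linear model plus the regularizer over an $L^1$-ball. Antil and
Manns analyzed such an algorithm for the fractional perimeter of order
$\alpha$. They found its subproblems very expensive and called for efficient
methods that solve them exactly or up to a constant factor.

This article shows that no such method runs in polynomial time on all
instances unless $\mathrm{P}=\mathrm{NP}$. For every fixed dimension $d\ge2$
and fixed rational $\alpha\in(0,1)$, it is NP-hard to decide whether there is
any step with positive predicted reduction. This holds for binary controls,
the untruncated kernel, and $C^2$ gradients, where the gradient and the
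regularization weight are part of the input. It covers both the grid
discretization and the problem in function space. Under the
Almost-Exponential Time Hypothesis, such a step cannot be found in polynomial
time even if the radius may be exceeded by an almost polynomial factor. The
proofs rest on a construction by which the fractional kernel represents
arbitrary graphs, including nonplanar ones, in the plane.

Global optimization of the planar elliptic test problem of Antil and Manns is
also shown to be NP-hard when the target and the weight are part of the
input. For $d=1$, in contrast, the discretized binary subproblem can be solved
to inverse polynomial accuracy in quasi-polynomial time.
\end{abstract}

\section{Introduction}

Let $\Omega=(0,1)^d$, $\alpha\in(0,1)$, and $\eta>0$. We study the cost of
computing steps for the binary optimal control problem
\begin{gather}\label{eq:p}
\begin{aligned}
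\minimize_{w\in L^1(\Omega)}\enskip & J_\alpha(w)\coloneqq F(w)+\eta R_\alpha(w)\\
\st\enskip & w(x)\in\{0,1\}\text{ a.e.\ in }\Omega .
\end{aligned}
\tag{P$_\alpha$}
\end{gather}
The regularizer is $R_\alpha(\chi_E)\coloneqq(1-\alpha)P_\alpha(E)$, where
\[
P_\alpha(E)\coloneqq 2\int_E\int_{\R^d\setminus E}\frac{1}{|x-y|^{d+\alpha}}\dd x\dd y
\]
is the fractional perimeter \cite{CRS,Visintin}.

Antil and Manns \cite{AM} introduced \eqref{eq:p}, for general finite sets of
integer control values, as an alternative to the total variation
regularization of \cite{LM,MSch}. At an iterate $\bar w$ with gradient
$g=\nabla F(\bar w)$, their trust-region algorithm maximizes the predicted
reduction:
\begin{gather}\label{eq:tr}
\begin{aligned}
\maximize_{w\in L^1(\Omega)}\enskip &
\pred(w)\coloneqq(g,\bar w-w)_{L^2}+\eta R_\alpha(\bar w)-\eta R_\alpha(w)\\
\st\enskip & \|w-\bar w\|_{L^1}\le\Delta,\qquad w(x)\in\{0,1\}\text{ a.e.\ in }\Omega .
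\end{aligned}
\tag{TR$_\alpha$}
\end{gather}
It terminates if the maximum is zero. The convergence analysis in \cite{AM}
uses global solutions to \eqref{eq:tr}, and the accompanying experiment took
almost three weeks on a $48\times48$ grid. Its discussion ends with the
problem of solving \eqref{eq:tr} efficiently, either to global optimality or
up to a constant factor \cite[Section~6]{AM}. We prove that neither is
possible in the worst case unless $\mathrm{P}=\mathrm{NP}$.

The closest earlier work concerns the classical perimeter. On uniform grids
in one dimension, shortest path and dynamic programming methods solve the
subproblems in polynomial time \cite{MW,SM}. In two dimensions, Manns and
Severitt \cite[Theorem~1]{MSev} reduce minimum bisection on subgraphs of the
grid to the subproblem. Their lower bound is conditional on the NP-hardness
of that bisection problem, a conjecture that goes back to \cite{PS}. They
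also obtain a constant-factor approximation whenever a solution to the
Lagrangian relaxation uses a fixed fraction of the radius
\cite[Theorem~2]{MSev}. We borrow one device from their reduction: the
gradient confines the control to a prescribed set and cancels the cost of the
boundary of that set.

Several related cardinality-constrained problems are known to be hard, among
them minimum bisection on unit disk graphs \cite{DM} and the selection of
planar point sets of least Riesz or Coulomb energy \cite{Emmerich,NE}. The
latter problems have power-law kernels too, but their interaction is
repulsive, and the reduction in \cite{Emmerich} starts from a hard problem on
planar graphs. The interaction in \eqref{eq:tr} is attractive. Without the
trust-region constraint, the discretized problem is a minimum cut problem
\cite{PR}.

Our approach avoids planar source problems because the fractional kernel lets
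two connections cross almost without interacting. Let $d=2$ and let a chain of
unit squares pass midway between two squares of area $m$ that are a distance
$D$ apart. The two large squares interact with strength of order
$m^2D^{-2-\alpha}$, and neighbors in the chain interact with strength of
order one. The interaction between the chain and the large squares is of
order $mD^{-1-\alpha}$. It is negligible against the other two if
\[
D\ll m\ll D^{1+\alpha},
\]
and this range is available for every $\alpha>0$.

\subsection{Contributions}
Let $d\ge2$ and a rational $\alpha\in(0,1)$ be fixed. We construct, for every
graph, a union of polynomially many cubes whose fractional interactions
reproduce the graph (Proposition~\ref{prp:graph}).

We deduce that it is NP-hard to decide whether the optimal value of
\eqref{eq:tr} is positive (Theorem~\ref{thm:np}). Unless
$\mathrm{P}=\mathrm{NP}$, this excludes every approximation factor, including
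factors that depend on the instance. The hard instances have $\bar w=0$ and a
spline gradient with $\|g\|_{C^2}\le1$ on a grid with $N^d$ cells, and
$1/\eta$ is bounded by a polynomial in $N$. In these instances, either a grid
function has an inverse polynomial predicted reduction, or every nonzero
measurable control in the trust region has a negative one. Thus the
difficulty is not caused by the discretization.

Under the Almost-Exponential Time Hypothesis of \cite{Manurangsi}, we show
that it does not help to allow steps that exceed the radius by the factor
$2^{(\log N)^{1-\varepsilon}}$ (Theorem~\ref{thm:radius}). For $d=2$, we also
prove that global optimization of the elliptic tracking problem from
\cite{AM} is NP-hard if $\eta$ and the target are part of the input
(Theorem~\ref{thm:pde}).

For $d=1$, we solve the discretized subproblem to inverse polynomial accuracy
in quasi-polynomial time (Theorem~\ref{thm:1d}). Hence the restriction
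$d\ge2$ in Theorem~\ref{thm:np} is necessary unless NP has quasi-polynomial
time algorithms.

The lower bounds are worst-case statements, and the polynomials in the
reduction have large degree. They do not address mesh refinement with fixed
$g$ and $\eta$. They concern the kernel that is analyzed in \cite{AM} and not
its truncation after seven cells, which is used in the experiment there.

\subsection{Structure of the remainder}
Section~\ref{sec:notation} contains two perimeter inequalities and the
computational model. Graphs are represented by unions of cubes in
Section~\ref{sec:graphs}. The lower bounds for \eqref{eq:tr} and \eqref{eq:p}
follow in Sections~\ref{sec:tr} and~\ref{sec:pde}.
Section~\ref{sec:1d} treats one-dimensional domains.

\section{Notation and auxiliary results}\label{sec:notation}

The dimension $d$ and the rational number $\alpha\in(0,1)$ are fixed
throughout. The letters $c$ and $C$ denote positive constants that depend
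only on $d$ and $\alpha$ and may change from line to line. We write $|E|$ for
the Lebesgue measure of $E\subset\R^d$, $E^c$ for its complement, and $|S|$
for the cardinality of a finite set $S$. We set
\[
s\coloneqq d+\alpha,\qquad K(z)\coloneqq|z|^{-s},\qquad
L(A,B)\coloneqq\int_A\int_BK(x-y)\dd y\dd x,
\]
and $p(E)\coloneqq L(E,E^c)=\frac12P_\alpha(E)$. Finitely many bounded
measurable sets $E_i$ with positive mutual distances satisfy
\begin{gather}\label{eq:split}
p\Big(\bigcup_iE_i\Big)=\sum_ip(E_i)-\sum_{i\ne j}L(E_i,E_j).
\end{gather}
Sums over $i\ne j$ always run over ordered pairs.

\subsection{Intersections with cubes}
The first lemma is a special case of \cite[Lemma~B.1]{FFMMM}. We include a
proof for completeness.

\begin{lemma}\label{lem:cube}
Let $E\subset\R^d$ be bounded and measurable and let $Q$ be a closed cube.
Then $p(E\cap Q)\le p(E)$.
\end{lemma}
\begin{proof}
It suffices to intersect $E$ with a half-space $\Pi=\{x\cdot v\ge t\}$. By
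monotone convergence, we may replace $K$ by the integrable kernels
$\min\{K,j\}$, $j\in\N$. Let $A\coloneqq E\setminus\Pi$. By antisymmetry, the
function $\operatorname{sign}((y-x)\cdot v)K(x-y)$ has integral zero over
$A\times\R^d$ and over $A\times A$. It equals $K(x-y)$ on $A\times\Pi$. Hence
$L(A,\Pi)\le L(A,\Pi^c\setminus A)\le L(A,E^c)$, and
\[
p(E)-p(E\cap\Pi)=L(A,E^c)-L(A,E\cap\Pi)\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cubes}
There is $\Lambda=\Lambda(d,\alpha)>0$ with the following property. Let $U$
be a finite union of closed cubes with mutual distances at least one. Then
all bounded measurable sets $E$ satisfy
\[
p(E\cap U)\le p(E)+\Lambda|E\setminus U|.
\]
\end{lemma}
\begin{proof}
We may assume $p(E)<\infty$. Let
$\psi\coloneqq\max\{0,1-3\dist(\cdot,U)\}$ and
$E^t\coloneqq E\cap\{\psi>t\}$. Because $\psi(x)-\psi(y)$ vanishes on
$U\times U$, the layer cake formula gives
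\begin{align*}
\int_0^1p(E^t)\dd t
&=\frac12\int_{\R^d}\int_{\R^d}|(\psi\chi_E)(x)-(\psi\chi_E)(y)|K(x-y)\dd y\dd x\\
&\le p(E)+|E\setminus U|\int_{\R^d}\min\{1,3|z|\}K(z)\dd z .
\end{align*}
The last integral is finite, so $p(E^t)\le p(E)+C|E\setminus U|$ for some
$t\in(0,1)$.

For each cube $Q$ of $U$, let $E_Q$ be the part of $E^t$ within distance
$1/3$ of $Q$. These parts cover $E^t$, have mutual distances at least $1/3$,
and satisfy $E_Q\cap Q=E\cap Q$. We apply \eqref{eq:split} to the families
$(E_Q)_Q$ and $(E\cap Q)_Q$, and Lemma~\ref{lem:cube} to each $E_Q$. A pair
of points that contributes to the cross terms of the first family but not of
the second has a point in $E\setminus U$. Therefore
\[
p(E\cap U)\le p(E^t)+2|E\setminus U|\int_{|z|\ge1/3}K(z)\dd z .\qedhere
\]
\end{proof}

\subsection{Instances and descent methods}
Let $\calF$ be the feasible set of \eqref{eq:p}. Let $\calF_N\subset\calF$
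consist of the functions that are constant on each cell of the uniform grid
of width $1/N$.

Let $\varphi\in C^2(\R^d)$ be the tensor product of centered cubic B-splines.
It is nonnegative, has support $[-2,2]^d$, and satisfies
$\sum_{z\in\Z^d}\varphi(\cdot-z)=1$. We denote by $\calS_N$ the set of
rational linear combinations of those functions $\varphi(N\cdot-z)$,
$z\in\Z^d$, whose supports lie in $\Omega$. The cell integrals of
$g\in\calS_N$, which are the data of the discretized subproblem, are rational
and can be computed in polynomial time.

An \emph{instance} of \eqref{eq:tr} consists of an integer $N\ge2$ in unary,
functions $g\in\calS_N$ and $\bar w\in\calF_N$, and rational numbers
$\eta\in(0,1]$ and $\Delta>0$.

\begin{definition}\label{dfn:gap}
Let $\kappa>0$. The problem $\Gap_\kappa$ is to distinguish between the
following two cases for an instance with $\bar w=0$.
\begin{description}
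\item[Yes:] Some $w\in\calF_N$ with $\|w\|_{L^1}\le\Delta$ satisfies
$\pred(w)\ge N^{-\kappa}$.
\item[No:] All $w\in\calF\setminus\{0\}$ with $\|w\|_{L^1}\le\Delta$ satisfy
$\pred(w)<0$.
\end{description}
\end{definition}

\begin{definition}\label{dfn:descent}
Let $\rho=\rho(N)\ge1$. A \emph{$\rho$-descent method} receives an instance
with $\bar w=0$ and returns $w\in\calF$ with $\|w\|_{L^1}\le\rho\Delta$ and
$\pred(w)\ge0$. It must return $w\ne0$ if some $v\in\calF_N$ with
$\|v\|_{L^1}\le\Delta$ satisfies $\pred(v)>0$. The output may have any
encoding for which $w=0$ can be tested in polynomial time.
\end{definition}

Every algorithm that returns a feasible point with a positive fraction of the
optimal value of \eqref{eq:tr} is a $1$-descent method. This is true whether
it works over $\calF_N$, over a refinement of the grid, or over $\calF$.

\section{Representation of graphs by the fractional kernel}\label{sec:graphs}

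Let $d\ge2$ until the end of Section~\ref{sec:pde}. Let $\Gamma$ be a simple
graph on $\{1,\ldots,n\}$, $n\ge2$, with adjacency matrix $(a_{ij})$. We
assign a set $U_i$ to every vertex. The sets $U_i$ and $U_j$ will interact
noticeably only if $a_{ij}=1$, and splitting one of them will cost much more
than these interactions.

\subsection{Scales and layout}
Let $T\ge4$ be an integer and $q\coloneqq\lceil(d+1)^2/\alpha\rceil$. We define
\[
\ell\coloneqq T^q,\quad m\coloneqq\ell^d,\quad r\coloneqq\ell^2T^{-d-2},
\quad D\coloneqq Tr,\quad\sigma_0\coloneqq mr^{1-s}.
\]
The first four numbers are integers with $T\ell\le r$ and $TD\le m$. Because
$\alpha\le s-2$ and $1<s-1<d$, we have
\begin{align}
\ell^{-\alpha}/\sigma_0&=\ell^{s-2}T^{-(d+2)(s-1)}\ge T^{q\alpha-d(d+2)}\ge T,
\label{eq:scale1}\\
m^2D^{-s}/\sigma_0&=mr^{-1}T^{-s}\ge T^{d+2-s}\ge T,\label{eq:scale2}\\
m^{2-s}&\le mD^{1-s}=T^{1-s}\sigma_0\le\sigma_0/T.\label{eq:scale3}
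\end{align}

Let $Q(z,b)\coloneqq z+[0,b]^d$ and let $\ee_1,\ee_2$ be the first two unit
vectors. For $i,j\in\{1,\ldots,n\}$, we define rows of unit cubes and large
cubes by
\[
A_i\coloneqq\bigcup_{a=0}^{(n+1)m}Q(2a\ee_1+2iD\ee_2,1),\qquad
B_{ij}\coloneqq Q\big(2jm\ee_1+(2iD+r_{ij})\ee_2,\ell\big).
\]
The graph enters only through the offsets
\[
r_{ij}\coloneqq
\begin{cases}
2&\text{if }i=j,\\
r&\text{if }a_{ij}=1,\\
D&\text{otherwise.}
\end{cases}
\]
The vertex $j$ is represented by the $j$-th row together with the $j$-th
column of large cubes:
\[
U_j\coloneqq A_j\cup\bigcup_{i=1}^nB_{ij},\qquad
U_S\coloneqq\bigcup_{j\in S}U_j,\qquad U\coloneqq U_{\{1,\ldots,n\}} .
\]
All $U_j$ have the same volume $V\coloneqq(2n+1)m+1$. They lie in the cube
$X\coloneqq[0,Y]^d$, where $Y\coloneqq2(n+2)m$.

We record the gaps between the pieces. In the second coordinate, the gap
between $A_i$ and $B_{ij}$ is $r_{ij}-1$. It is at least $D/2$ between two
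rows, between $A_i$ and $B_{i'j}$ for $i'\ne i$, and between two cubes of one
column. In the first coordinate, the gap between two columns is at least $m$.
In particular, all cubes of $U$ have mutual distances at least one, and
$\dist(U_i,U_j)\ge\ell$ for $i\ne j$.

\subsection{Interaction estimates}
For a measurable set $E\subset U_i$, let $t^+(E)$ and $t^-(E)$ be the largest
and the smallest of the fractions $t_Q\coloneqq|E\cap Q|/|Q|$, where $Q$ runs
over the cubes of $U_i$.

\begin{proposition}\label{prp:graph}
The number
\[
\sigma\coloneqq L\Big(Q(r\ee_2,\ell),\bigcup_{a=-m}^{m}Q(2a\ee_1,1)\Big)
\]
satisfies $c\sigma_0\le\sigma\le C\sigma_0$. For all $i\ne j$ and all
measurable $E\subset U_i$, it holds that
\begin{align}
|L(U_i,U_j)-2\sigma a_{ij}|&\le Cn^2\sigma/T,\label{eq:edges}\\
L(E,U_j)&\le Ct^+(E)L(U_i,U_j),\label{eq:partial}\\
L(E,U_i\setminus E)&\ge cT\sigma\,t^+(E)\,(1-t^-(E)).\label{eq:rigid}
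\end{align}
The constants do not depend on $\Gamma$, $n$, or $T$.
\end{proposition}
\begin{proof}
If the gap between a point $x$ and a row $A_i$ in the second coordinate is at
least $b>0$, then
\begin{gather}\label{eq:row}
\int_{A_i}K(x-y)\dd y\le\int_\R(t^2+b^2)^{-s/2}\dd t=Cb^{1-s}.
\end{gather}
The same estimate with $b=r/2$ gives $\sigma\le C\sigma_0$. All points of the
unit cubes with $0\le a\le r$ are within distance $Cr$ of all points of
$Q(r\ee_2,\ell)$. This gives $\sigma\ge cm\cdot r\cdot r^{-s}=c\sigma_0$.

\textbf{Proof of \eqref{eq:edges}.} If $a_{ij}=1$, then the cubes of $A_i$
with $|a-jm|\le m$ contribute exactly $\sigma$ to $L(A_i,B_{ij})$. The other
cubes of $A_i$ have a gap of at least $m$ to $B_{ij}$ in the first
coordinate. They contribute at most
$2m\int_m^\infty t^{-s}\dd t\le Cm^{2-s}$. The same applies to
$L(A_j,B_{ji})$.

The remaining contributions to $L(U_i,U_j)$, which are all contributions if
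$a_{ij}=0$, are of three kinds. The two rows contribute at most
$CnmD^{1-s}$ by \eqref{eq:row}. At most $2n$ pairs of a row and a large cube
contribute at most $CmD^{1-s}$ each, again by \eqref{eq:row}. Finally, $n^2$
pairs of large cubes contribute at most $m^{2-s}$ each. Now
\eqref{eq:scale3} yields \eqref{eq:edges}.

\textbf{Proof of \eqref{eq:partial}.} Let $x,x'$ lie in a cube $Q$ of $U_i$
and let $y\in U_j$. Then $|x-x'|\le\sqrt d\,\ell\le\sqrt d\,|x-y|$, so that
$K(x-y)\le CK(x'-y)$. This implies $L(E\cap Q,U_j)\le Ct_QL(Q,U_j)$, and we
sum over $Q$.

\textbf{Proof of \eqref{eq:rigid}.} Any two cubes $Q,Q'$ of $U_i$, which may
coincide, satisfy
\begin{gather}\label{eq:link}
L(E,U_i\setminus E)\ge\omega(Q,Q')\,t_Q(1-t_{Q'}),\qquad
\omega(Q,Q')\coloneqq\frac{|Q||Q'|}{\diam(Q\cup Q')^s}.
\end{gather}
We call the following pairs \emph{links}:
\begin{itemize}
\item a cube and itself, or two consecutive cubes of $A_i$, for which
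$\omega\ge c\ge c\ell^{-\alpha}$;
\item two consecutive cubes of the $i$-th column, for which
$\omega\ge cm^2D^{-s}$;
\item the cubes $B_{ii}$ and $Q(2im\ee_1+2iD\ee_2,1)$, for which
$\omega\ge c\ell^{d-s}=c\ell^{-\alpha}$.
\end{itemize}
The links connect all cubes of $U_i$. Each of them satisfies
$\omega\ge cT\sigma$ by \eqref{eq:scale1} and \eqref{eq:scale2}.

If $t^+(E)\le1/2$, we choose $Q=Q'$ with $t_Q=t^+(E)$. If $t^-(E)>1/2$, we
choose $Q=Q'$ with $t_Q=t^-(E)$. Otherwise, there is a link with
$t_Q>1/2\ge t_{Q'}$. In all three cases
$t_Q(1-t_{Q'})\ge\frac14t^+(E)(1-t^-(E))$, and \eqref{eq:link} gives the claim.
\end{proof}

\begin{remark}
There is no analog for the classical perimeter on a planar grid. There, a
union of cells that is costly to split is connected, and two unions interact
only if they share a cell edge. The represented graph is then planar.
\end{remark}

\section{Hardness of the trust-region subproblems}\label{sec:tr}

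From now on, we choose
\[
\beta\coloneqq\frac1{4n^2},\qquad\theta\coloneqq\frac{\beta}{4n},\qquad
T\coloneqq C_0n^5,
\]
where the integer $C_0=C_0(d,\alpha)$ is fixed in the proof of
Proposition~\ref{prp:rounding}. A quantity is \emph{polynomially bounded} if
its absolute value is at most $n^C$. This applies to $Y$, $V$, and
$1/\sigma$. Moreover, $\sigma\le C$ by \eqref{eq:scale1}.

\subsection{Construction of the gradient}
Let $\tau\in[0,2n\sigma]$ be rational. It will be the cost of selecting a
vertex. For $x$ in the interior of $U_i$, let
$h(x)\coloneqq\int_{U_i^c}K(x-y)\dd y$. We define a.e.
\[
\gamma_0\coloneqq
\begin{cases}
\tau/V-h&\text{in }U,\\
\Lambda&\text{in }X\setminus U,\\
0&\text{in }X^c,
\end{cases}
\]
with $\Lambda$ from Lemma~\ref{lem:cubes}. Let $E\subset U$ be measurable and
$E_i\coloneqq E\cap U_i$. Then
$p(E_i)=L(E_i,U_i\setminus E_i)+\int_{E_i}h$, and \eqref{eq:split} gives
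\begin{gather}\label{eq:cancel}
p(E)+\int_E\gamma_0=\sum_iL(E_i,U_i\setminus E_i)+\frac\tau V|E|
-\sum_{i\ne j}L(E_i,E_j).
\end{gather}
The function $\gamma_0$ is discontinuous and unbounded below. We approximate
it from above by a spline, so that all lower bounds on the energy are
preserved exactly.

\begin{lemma}\label{lem:spline}
Given $\Gamma$ and $\tau$, one can compute in polynomial time an integer $M$
and a function $\gamma=\sum_{z\in\Z^d}c_z\varphi(M\cdot-z)$ with rational
coefficients such that
\[
\gamma\ge\gamma_0\text{ a.e.}\qquad\text{and}\qquad
\int_U(\gamma-\gamma_0)\le\frac{\beta\sigma}2 .
\]
The numbers $M$ and $c_z$ are polynomially bounded, and all nonzero summands
are supported in $[-1,Y+1]^d$.
\end{lemma}
\begin{proof}
Let $b(x)\coloneqq\dist(x,U^c)$. In the interior of $U$, we have
$0\le h\le Cb^{-\alpha}$ and $|\nabla h|\le Cb^{-1-\alpha}$. Because
$\tau/V\le C$, there is an integer $\Lambda_1=\Lambda_1(d,\alpha)$ with
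$\gamma_0\le\Lambda_1$.

Let $\delta\in(0,1/4)$ be rational, let $U^\delta\coloneqq\{b\ge\delta\}$,
and let $I_z$ be the support of $\varphi(M\cdot-z)$. We choose
$M=\lceil C\delta^{-3}\rceil$ with $C$ so large that $\diam I_z\le\delta$ and
that $\gamma_0$ oscillates by at most $\delta/2$ on each
$I_z\subset U^\delta$. For such $z$, we approximate $\gamma_0(z/M)$ with error
at most $\delta/2$ and add $\delta$ to obtain $c_z$. Then
$\gamma_0\le c_z\le\gamma_0+2\delta$ on $I_z$. For all other $z$, we set
$c_z\coloneqq\Lambda_1$ if $I_z$ meets $X$ and $c_z\coloneqq0$ if it does not.

In every case $c_z\ge\gamma_0$ a.e.\ in $I_z$. Since the splines form a
nonnegative partition of unity, we obtain
$\gamma_0\le\gamma\le\Lambda_1+1$ a.e.\ and $\gamma\le\gamma_0+2\delta$ in
$U^{2\delta}$. All cubes of $U$ have side length at least one, so that
\[
\int_U(\gamma-\gamma_0)\le2\delta|U|+\int_{U\setminus U^{2\delta}}(\Lambda_1+1+h)
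\le C|U|\delta^{1-\alpha}.
\]
Thus a choice with polynomially bounded $1/\delta$ suffices, and
$|c_z|\le C\delta^{-\alpha}$.

It remains to approximate $h(x)$ for $x=z/M\in U^\delta$. The domain of
integration is a union of unit grid cubes on which $|x-y|\ge\delta$. Omitting
the cubes at distance more than $R$ from $x$ causes an error of at most
$CR^{-\alpha}$. On the other cubes, the integrand has a polynomially bounded
Lipschitz constant. Hence the midpoint rule with polynomially many nodes
achieves the required accuracy. The rational powers at the nodes are
approximated by bisection.
\end{proof}

The same quadrature computes $\sigma$ to any inverse polynomial relative
accuracy in polynomial time.

\subsection{From measurable sets to subgraphs}
Let $e(S)$ be the number of edges of $\Gamma$ with both ends in $S$. We
compare the functions
\[
G(E)\coloneqq p(E)+\int_E\gamma\qquad\text{and}\qquad
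f(S)\coloneqq\tau|S|-4\sigma e(S).
\]

\begin{proposition}\label{prp:rounding}
If $C_0$ is large enough, the following assertions hold.
\begin{enumerate}[label=\emph{(\alph*)}]
\item Every nonempty vertex set $S$ satisfies $G(U_S)\le f(S)+\beta\sigma|S|$.
\item Let $E\subset\R^d$ be bounded and measurable with $|E|>0$ and
$G(E)\le0$. Then there is a nonempty vertex set $S$ with
\[
|E\cap U|\ge(1-\theta)|S|V\qquad\text{and}\qquad G(E)\ge f(S)-\beta\sigma|S| .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For large $C_0$, the right hand side of \eqref{eq:edges} is at most
$\beta\sigma/(2n)$. Then $L(U_i,U_j)\le3\sigma$ for $i\ne j$, and all $S$
satisfy
\begin{gather}\label{eq:sum_edges}
\Big|\sum_{i,j\in S,\ i\ne j}L(U_i,U_j)-4\sigma e(S)\Big|\le\frac{\beta\sigma}2|S| .
\end{gather}
Assertion (a) follows from \eqref{eq:cancel}, \eqref{eq:sum_edges}, and
Lemma~\ref{lem:spline}.

We turn to (b). We have $|E\cap U|>0$, because otherwise $\gamma\ge0$ a.e.\ in
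$E$ and $G(E)\ge p(E)>0$. Lemmas~\ref{lem:cube} and~\ref{lem:cubes} give
\[
p(E)\ge p(E\cap X)\ge p(E\cap U)-\Lambda|(E\cap X)\setminus U| .
\]
Let $E_i\coloneqq E\cap U_i$. We add $\int_E\gamma\ge\int_E\gamma_0$ and use
\eqref{eq:cancel} to obtain
\begin{gather}\label{eq:lower}
G(E)\ge\sum_iL(E_i,U_i\setminus E_i)+\frac\tau V|E\cap U|-\sum_{i\ne j}L(E_i,E_j).
\end{gather}

Let $S\coloneqq\{i\,|\,t^-(E_i)\ge1-\theta\}$ and
$t\coloneqq\sum_{i\notin S}t^+(E_i)$. By \eqref{eq:rigid}, the first term on
the right hand side of \eqref{eq:lower} is at least $cT\theta\sigma t$. The
definition of $S$ gives $|E\cap U|\ge(1-\theta)|S|V$. Because
$\tau\theta\le\beta\sigma/2$, the second term is at least
$\tau|S|-\beta\sigma|S|/2$.

In the last sum, the pairs with $i,j\in S$ contribute at most
$4\sigma e(S)+\beta\sigma|S|/2$ by \eqref{eq:sum_edges}. By
\eqref{eq:partial}, the other pairs contribute at most
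\[
2\sum_{i\notin S}\sum_{j\ne i}L(E_i,U_j)\le Cn\sigma t .
\]
Since $T\theta=C_0n^2/16$, we can fix $C_0$ so that $cT\theta\ge Cn+1$ for all
$n$. Then
\[
G(E)\ge f(S)-\beta\sigma|S|+\sigma t .
\]
If $S$ were empty, then $|E\cap U|>0$ would imply $t>0$ and thus $G(E)>0$.
\end{proof}

\subsection{Rescaling and lower bounds}\label{sec:scaling}
Let $Z\ge4(Y+1)$ be a polynomially bounded power of two such that $Z^\alpha$
is an integer. It exists because $\alpha$ is rational. Let $x_0$ be the center
of $\Omega$. For a rational $\eta>0$, we define
\begin{gather}\label{eq:data}
\Phi(x)\coloneqq x_0+\frac xZ,\qquad N\coloneqq MZ,\qquad
g\coloneqq2\eta(1-\alpha)Z^\alpha\,\gamma\circ\Phi^{-1}.
\end{gather}
Then $g\in\calS_N$ and $\chi_{\Phi(U_S)}\in\calF_N$ for all $S$. Every
$w\in\calF$ has the form $w=\chi_{\Phi(E)}$ with a bounded measurable set $E$.
For $\bar w=0$, a change of variables gives
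\begin{gather}\label{eq:scaling}
\pred(w)=-2\eta(1-\alpha)Z^{\alpha-d}\,G(E),\qquad\|w\|_{L^1}=Z^{-d}|E| .
\end{gather}

\begin{proposition}\label{prp:reduction}
There are a constant $\kappa=\kappa(d,\alpha)$ and a polynomial-time
algorithm that maps $\Gamma$ and $k\in\{2,\ldots,n\}$ to an instance of
\eqref{eq:tr} with $\bar w=0$, $n\le N\le n^\kappa$, $\eta\ge N^{-\kappa}$,
$\|g\|_{C^2(\bar\Omega)}\le1$, and the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $\Gamma$ has a $k$-clique, then some $w\in\calF_N$ satisfies
$\|w\|_{L^1}=\Delta$ and $\pred(w)\ge N^{-\kappa}$.
\item Let $\rho\in\N$. If some $w\in\calF\setminus\{0\}$ satisfies
$\|w\|_{L^1}\le\rho\Delta$ and $\pred(w)\ge0$, then there is a vertex set $S$
with
\[
k\le|S|\le\rho k\qquad\text{and}\qquad\frac{2e(S)}{|S|}>k-1-\frac2k .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
We compute a rational $\tau$ with
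\[
\Big|\frac{\tau}{2\sigma}-\Big(k-1-\frac1k\Big)\Big|\le\beta .
\]
It lies in $[0,2n\sigma]$. We use \eqref{eq:data} and set
$\Delta\coloneqq kVZ^{-d}$. Because
$\|g\|_{C^2}\le C\eta ZN^2\max_z|c_z|$, we achieve $\|g\|_{C^2}\le1$ with a
polynomially bounded integer $1/\eta$.

If $S$ is a $k$-clique, Proposition~\ref{prp:rounding}~(a) gives
\[
G(U_S)\le\tau k-2\sigma k(k-1)+\beta\sigma k\le-2\sigma+3\beta\sigma k\le-\sigma .
\]
Since $1/\sigma$, $1/\eta$, and $Z$ are polynomially bounded, (a) follows
from \eqref{eq:scaling}.

In the situation of (b), we have $w=\chi_{\Phi(E)}$ with $0<|E|\le\rho kV$ and
$G(E)\le0$. Let $S$ be given by Proposition~\ref{prp:rounding}~(b). Then
$|S|\le\rho k+\theta n<\rho k+1$, and hence $|S|\le\rho k$. Moreover,
$f(S)\le\beta\sigma|S|$ implies
\[
\frac{2e(S)}{|S|}\ge\frac\tau{2\sigma}-\frac\beta2
\ge k-1-\frac1k-\frac{3\beta}2>k-1-\frac2k .
\]
The left hand side is at most $|S|-1$ and the right hand side is at least
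$k-2$. Thus $|S|\ge k$.
\end{proof}

\begin{theorem}\label{thm:np}
Let $d\ge2$ and let $\alpha\in(0,1)$ be rational. There is $\kappa>0$ such
that $\Gap_\kappa$ is NP-hard, even for instances with
$\|g\|_{C^2(\bar\Omega)}\le1$ and $\eta\ge N^{-\kappa}$. Unless
$\mathrm{P}=\mathrm{NP}$, there is no polynomial-time $1$-descent method, and
hence no polynomial-time approximation algorithm for \eqref{eq:tr} with any
positive approximation factor.
\end{theorem}
\begin{proof}
Deciding whether a graph has a $k$-clique is NP-hard \cite{Karp}. For
$\rho=1$, the set $S$ in Proposition~\ref{prp:reduction}~(b) has $k$ vertices
and more than $\binom k2-1$ edges, so it is a clique. Thus graphs with a
$k$-clique are mapped to yes-instances and all other graphs to no-instances.
A $1$-descent method returns $w\ne0$ for the former and $w=0$ for the latter.
\end{proof}

\begin{remark}
Multiplying $g$ and $\eta$ by a common positive factor preserves the sign of
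$\pred$. Hence $\eta$ may be fixed if $\|g\|_{C^2}$ is allowed to grow
polynomially. The theorem also holds for every finite set of control values
$\{0,1\}\subset W\subset\N_0$ with the regularizer
$(1-\alpha)\sum_{v\in W}|v|P_\alpha(\{w=v\})$ from \cite{AM}. Indeed, for
$\bar w=0$ we have $\pred(w)=\sum_{v\in W\setminus\{0\}}v\pred(\chi_{\{w=v\}})$,
and each of these level sets has measure at most $\|w\|_{L^1}$.
\end{remark}

One may try to avoid Theorem~\ref{thm:np} by accepting steps that are longer
than $\Delta$. The \emph{Almost-Exponential Time Hypothesis} (Almost-ETH)
asserts that there is no $\xi>0$ for which 3-SAT with $n$ variables can be
decided in time $O(2^{n^{1-\xi}})$. Manurangsi \cite[Theorem~1]{Manurangsi}
proves the following under this hypothesis. For every $\varepsilon\in(0,1)$,
no polynomial-time algorithm, given a graph on $n$ vertices and $k\le n$,
distinguishes the case that there is a $k$-clique from the case that all sets
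$S$ of $k$ vertices have density
$e(S)/\binom{|S|}2\le2^{-(\log n)^{1-\varepsilon}}$. Logarithms are to base two.

\begin{theorem}\label{thm:radius}
Let $d\ge2$, let $\alpha\in(0,1)$ be rational, and let $\varepsilon\in(0,1)$.
Under Almost-ETH, there is no polynomial-time $\rho$-descent method with
$\rho=2^{(\log N)^{1-\varepsilon}}$.
\end{theorem}
\begin{proof}
We use Manurangsi's theorem with $\varepsilon/2$ and set
$\delta\coloneqq2^{-(\log n)^{1-\varepsilon/2}}$. Because $N\le n^\kappa$ in
Proposition~\ref{prp:reduction}, we have $3\lceil\rho\rceil\delta\le1$ for
large $n$. Bounded $n$ and $k\le2$ are handled directly, so let $k\ge3$.

We run the method on the instance from Proposition~\ref{prp:reduction}. If
$\Gamma$ has a $k$-clique, the output is nonzero. Conversely, a nonzero output
implies that there is a set $S$ with $k\le|S|\le\lceil\rho\rceil k$ and density
\[
\frac{2e(S)}{|S|(|S|-1)}>\frac{k-2}{\lceil\rho\rceil k}
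\ge\frac1{3\lceil\rho\rceil}\ge\delta .
\]
A uniformly random $k$-element subset of $S$ has the same expected density.
Hence some set of $k$ vertices has density greater than $\delta$, and the
method distinguishes the two cases.
\end{proof}

Some bound on $\rho$ is natural here. If $\Delta\ge N^{-d}$, the factor
$\rho=N^d$ removes the trust-region constraint and leaves a minimum cut problem.

\section{Hardness of the elliptic control problem}\label{sec:pde}

Let $d=2$ and fix a rational $\nu>0$, on which constants may now depend. The
experiment in \cite[Section~6]{AM} uses $\nu=1/25$ and
\begin{gather}\label{eq:tracking}
F(w)=\frac12\|u_w-u_d\|_{L^2}^2,\qquad
-\nu\dvg\nabla u_w=w,\quad u_w\in H^1_0(\Omega).
\end{gather}
For $g\in\calS_N$, the target $u_d\coloneqq\nu\dvg\nabla g$ is continuous and
a polynomial on every cell. Integration by parts gives
$(u_w,u_d)_{L^2}=-(g,w)_{L^2}$, so that
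\begin{gather}\label{eq:expansion}
F(w)-F(0)=(g,w)_{L^2}+\frac12\|u_w\|_{L^2}^2 .
\end{gather}
In particular, $\nabla F(0)=g$. Every planar instance from
Theorem~\ref{thm:np} is therefore the first subproblem of
\cite[Algorithm~1]{AM} for a problem of the form \eqref{eq:tracking}, with
initial control zero and initial radius $\Delta$.

Next, we show that the quadratic term in \eqref{eq:expansion} can take the
role of the trust-region constraint. The resulting link between cliques and a
quadratic objective is of the kind found by Motzkin and Straus
\cite{MotzkinStraus}.

\begin{theorem}\label{thm:pde}
Let $d=2$, let $\alpha\in(0,1)$ and $\nu>0$ be rational, and let $F$ be given
by \eqref{eq:tracking}. There is $\kappa>0$ such that the following problem
is NP-hard. Given $N$ in unary, a rational $\eta\in[N^{-\kappa},1]$, and
$u_d=\nu\dvg\nabla g$ with $g\in\calS_N$ and $\|u_d\|_{L^\infty}\le N^\kappa$,
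distinguish between these cases.
\begin{description}
\item[Yes:] Some $w\in\calF_N$ satisfies $J_\alpha(w)\le J_\alpha(0)-N^{-\kappa}$.
\item[No:] The control $w=0$ is the only global minimizer of \eqref{eq:p}.
\end{description}
\end{theorem}
\begin{proof}
Let $\Gamma$ and $k\in\{2,\ldots,n\}$ be given. We use
Lemma~\ref{lem:spline} with $\tau=0$ and the data \eqref{eq:data}, where $Z$
and $\eta$ are chosen below. For $w=\chi_{\Phi(E)}\in\calF$, the identities
\eqref{eq:scaling} and \eqref{eq:expansion} give
\begin{gather}\label{eq:objective}
J_\alpha(w)-J_\alpha(0)=2\eta(1-\alpha)Z^{\alpha-2}\big(G(E)+\Psi(E)\big),
\end{gather}
where $\Psi(E)\coloneqq\|u_w\|_{L^2}^2/(4\eta(1-\alpha)Z^{\alpha-2})$. The
maximum principle implies $\Psi(E)\ge\Psi(E\cap U)\ge0$.

\textbf{Part 1: Choice of $Z$ and $\eta$.} An expansion in the orthonormal
eigenfunctions $v_a(x)=2\sin(\pi a_1x_1)\sin(\pi a_2x_2)$, $a\in\N^2$, yields
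\[
\|u_w\|_{L^2}^2=\int_{\Phi(E)}\int_{\Phi(E)}H(x,y)\dd y\dd x,\qquad
H(x,y)\coloneqq\sum_{a\in\N^2}\frac{v_a(x)v_a(y)}{\nu^2\pi^4|a|^4}.
\]
The function $H$ is Lipschitz continuous because $\sum_a|a|^{-3}<\infty$. The
number $H_0\coloneqq H(x_0,x_0)$ is positive, and truncating the series
computes it to inverse polynomial accuracy. For $E\subset U$, we obtain
\[
\Psi(E)=\big(1+O(Y/Z)\big)\frac{H_0|E|^2}{4\eta(1-\alpha)Z^{2+\alpha}} .
\]
Let $\mu\coloneqq2-\frac1k-\frac1{k-1}\in[\frac12,2)$ and
\[
\eta_*\coloneqq\frac{H_0V^2}{4(1-\alpha)\mu\sigma Z^{2+\alpha}} .
\]
We choose $Z$ as in Section~\ref{sec:scaling}, still polynomially bounded, so
large that $\eta_*\le1/2$ and the term $O(Y/Z)$ is at most $\beta/10$ in
absolute value. Then we compute a rational $\eta$ with
$|\eta_*/\eta-1|\le\beta/10$. It follows that
\begin{gather}\label{eq:psi}
(\mu-\beta)\sigma\frac{|E|^2}{V^2}\le\Psi(E)\le(\mu+\beta)\sigma\frac{|E|^2}{V^2}
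\qquad\text{for measurable }E\subset U .
\end{gather}
Moreover, $\eta\le1$, and $N$, $1/\eta$, and $\|u_d\|_{L^\infty}$ are
polynomially bounded.

\textbf{Part 2: $\Gamma$ has a $k$-clique $S$.}
Proposition~\ref{prp:rounding}~(a) and \eqref{eq:psi} give
\[
G(U_S)+\Psi(U_S)\le\sigma k^2\Big(-2+\frac2k+\mu+2\beta\Big)
=\sigma k^2\Big(2\beta-\frac1{k(k-1)}\Big)\le-\frac\sigma2 .
\]
By \eqref{eq:objective}, we have a yes-instance for a large enough constant
$\kappa$.

\textbf{Part 3: $\Gamma$ has no $k$-clique.} Let $w=\chi_{\Phi(E)}\ne0$. If
$G(E)>0$, then $J_\alpha(w)>J_\alpha(0)$. Otherwise, let $S\ne\emptyset$ be
given by Proposition~\ref{prp:rounding}~(b). Tur\'an's theorem \cite{Turan}
states that $2e(S)\le(1-\frac1{k-1})|S|^2$ in a graph without a $k$-clique.
Together with \eqref{eq:psi} and $(\mu-\beta)(1-\theta)^2\ge\mu-2\beta$, it
implies
\begin{align*}
G(E)+\Psi(E)&\ge\sigma|S|^2\Big(-2+\frac2{k-1}+\mu-3\beta\Big)\\
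&=\sigma|S|^2\Big(\frac1{k(k-1)}-3\beta\Big)>0 .
\end{align*}
Thus $J_\alpha(w)>J_\alpha(0)$ in this case too, and we have a no-instance.
\end{proof}

\section{The one-dimensional case}\label{sec:1d}

For $d=1$, all cells still interact, so the algorithms of \cite{MW,SM} do not
apply directly. However, the influence of the cells to the left of a point on
those to its right can be described by few numbers. We combine this
observation, which underlies the fast multipole method \cite{GR}, with the
trimming of dynamic programs that goes back to \cite{IK}.

\begin{theorem}\label{thm:1d}
Let $d=1$ and let $\alpha\in(0,1)$ be rational. Given an instance and a
rational $\varepsilon\in(0,1)$, one can compute a feasible $w\in\calF_N$ with
\[
\pred(w)\ge\max\{\pred(v)\,|\,v\in\calF_N,\ \|v-\bar w\|_{L^1}\le\Delta\}-\varepsilon
\]
in time $\exp(O(\log N\log^2(N/\varepsilon)))$ times a polynomial in the input
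length. In particular, $\Gap_\kappa$ can be solved in quasi-polynomial time
for every $\kappa$.
\end{theorem}
\begin{proof}
We identify $w,\bar w\in\calF_N$ with $x,\bar x\in\{0,1\}^N$. The identity
\eqref{eq:split} also holds for adjacent cells, because their interaction is
finite. Hence, up to an additive constant, $-\pred(w)$ equals
$4\eta(1-\alpha)N^{\alpha-1}\phi(x)$, where
\[
\phi(x)\coloneqq\sum_ib_ix_i-\sum_{i<j}k_{j-i}x_ix_j,\qquad
k_j\coloneqq\int_0^1\int_0^1(j+u-v)^{-1-\alpha}\dd u\dd v,
\]
and $b_i$ collects the integral of $g$ over the $i$-th cell and the fractional
perimeter of this cell. The prefactor is at most four. Let
$\delta\coloneqq\varepsilon/(8N^2)$. All coefficients have closed forms, and we
round them to rational numbers with errors at most $\delta/(4N)$. This changes
$\phi$ by at most $N\delta/4$.

\textbf{Part 1: Algorithm.} To a prefix $x\in\{0,1\}^t$, we assign three
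objects. Its \emph{value} is the sum of the terms of $\phi$ with indices at
most $t$. Its \emph{budget} is $\sum_{i\le t}|x_i-\bar x_i|$. Its
\emph{field} is
\[
f_x(j)\coloneqq\sum_{i\le t}k_{t+j-i}x_i,\qquad j=1,\ldots,N-t .
\]
We start from the empty prefix. In step $t$, we extend all stored prefixes by
$0$ and by $1$ and scan the results in the order of increasing value. We keep
a prefix unless we have already kept one with the same budget whose field
differs by at most $\delta$ in the maximum norm. After step $N$, we return a
stored vector of least value among those with budget at most $N\Delta$.

Replacing a discarded prefix by the one that caused its removal preserves the
budget of every completion and increases its value by at most $N\delta$. By
induction over the steps, and including the rounding, the output minimizes
$\phi$ over the feasible vectors up to the error
$N^2\delta+N\delta/2\le\varepsilon/4$.

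\textbf{Part 2: Number of stored prefixes.} With the exact coefficients, $f_x$
extends to the function
\[
f_x(\zeta)=\sum_{i\le t}x_i\int_0^1\int_0^1(t-i+\zeta+u-v)^{-1-\alpha}\dd u\dd v,
\]
which is holomorphic for $\operatorname{Re}\zeta>1$. For
$\operatorname{Re}\zeta\ge2$, it is bounded by $\sum_{a\ge1}a^{-1-\alpha}\le C$.
Let $l\ge2$. The disk with center $3\cdot2^{l-1}$ and radius $2^l$ lies in
this half-plane, and $[2^l,2^{l+1}]$ lies in the concentric disk of half the
radius. By Cauchy's estimate, the Taylor coefficients of $f_x$ in the variable
$(\zeta-3\cdot2^{l-1})/2^l$ are bounded by $C$. Thus the first
$O(\log(1/\delta))$ coefficients, rounded to multiples of $\delta/16$,
determine $f_x$ on $[2^l,2^{l+1}]$ up to the error $\delta/8$. The values at
$j=1,2,3$ are bounded by $\sum_{j\ge1}k_j<\infty$, and we round them in the
same way.

Since $O(\log N)$ intervals are needed, the exact fields fall into
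$\exp(O(\log N\log^2(1/\delta)))$ classes of diameter at most $\delta/4$. The
rounding of the coefficients changes each field by at most $\delta/4$.
Therefore at most one prefix is kept for each class and each of the at most
$N+1$ budgets. This proves the bound on the running time.

To solve $\Gap_\kappa$, we choose $\varepsilon=N^{-\lceil\kappa\rceil}/2$ and
evaluate the predicted reduction of the output with error less than
$\varepsilon/2$.
\end{proof}

\section*{Conclusion}
In dimension two and higher, the fractional kernel can represent every graph.
Consequently, the termination test of the trust-region algorithm in \cite{AM}
is NP-hard, and no polynomial-time method secures a positive fraction of the
predicted reduction on all instances unless $\mathrm{P}=\mathrm{NP}$.
Polynomial-time guarantees must therefore use additional structure, such as
fixed problem data, or a different subproblem. Our results leave open the
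complexity for kernels that are truncated after a fixed number of cells, and
whether the running time for $d=1$ can be made polynomial.

\begin{thebibliography}{99}

\bibitem{AM} H.~Antil and P.~Manns. Integer optimal control with fractional
perimeter regularization. arXiv:2404.04938, 2024.

\bibitem{CRS} L.~Caffarelli, J.-M. Roquejoffre, and O.~Savin. Nonlocal minimal
surfaces. \emph{Comm. Pure Appl. Math.}, 63:1111--1144, 2010.

\bibitem{DM} J.~D\'iaz and G.~B. Mertzios. Minimum bisection is NP-hard on unit
disk graphs. \emph{Inform. and Comput.}, 256:83--92, 2017.

\bibitem{Emmerich} M.~Emmerich. Riesz energy subset selection in the Euclidean
plane is NP-hard: A reduction from the Ising model on planar cubic graphs.
arXiv:2608.23506, 2026.

\bibitem{FFMMM} A.~Figalli, N.~Fusco, F.~Maggi, V.~Millot, and M.~Morini.
Isoperimetry and stability properties of balls with respect to nonlocal
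energies. \emph{Comm. Math. Phys.}, 336:441--507, 2015.

\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle
simulations. \emph{J. Comput. Phys.}, 73:325--348, 1987.

\bibitem{IK} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the
knapsack and sum of subset problems. \emph{J. ACM}, 22:463--468, 1975.

\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In
\emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{LM} S.~Leyffer and P.~Manns. Sequential linear integer programming for
integer optimal control with total variation regularization. \emph{ESAIM
Control Optim. Calc. Var.}, 28, 2022.

\bibitem{MSch} P.~Manns and A.~Schiemann. On integer optimal control with total
variation regularization on multidimensional domains. \emph{SIAM J. Control
Optim.}, 61, 2023.

\bibitem{MSev} P.~Manns and M.~Severitt. On discrete subproblems in integer
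optimal control with total variation regularization in two dimensions.
arXiv:2403.09213, 2024.

\bibitem{Manurangsi} P.~Manurangsi. Almost-polynomial ratio Almost-ETH-hardness
of approximating densest $k$-subgraph. arXiv:1611.05991, revised version of
October 2026.

\bibitem{MW} J.~Marko and G.~Wachsmuth. Integer optimal control problems with
total variation regularization: Optimality conditions and fast solution of
subproblems. \emph{ESAIM Control Optim. Calc. Var.}, 29, 2023.

\bibitem{MotzkinStraus} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a
new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem{NE} P.~Navarro and M.~Emmerich. Computational complexity and energy
landscapes of Coulomb crystals. arXiv:2611.30657, 2026.

\bibitem{PS} C.~H. Papadimitriou and M.~Sideri. The bisection width of grid
graphs. \emph{Math. Systems Theory}, 29:97--110, 1996.

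\bibitem{PR} J.-C. Picard and H.~D. Ratliff. Minimum cuts and related problems.
\emph{Networks}, 5:357--370, 1975.

\bibitem{SM} M.~Severitt and P.~Manns. Efficient solution of discrete
subproblems arising in integer optimal control with total variation
regularization. \emph{INFORMS J. Comput.}, 35, 2023.

\bibitem{Turan} P.~Tur\'an. On an extremal problem in graph theory (in
Hungarian). \emph{Mat. Fiz. Lapok}, 48:436--452, 1941.

\bibitem{Visintin} A.~Visintin. Generalized coarea formula and fractal sets.
\emph{Japan J. Indust. Appl. Math.}, 8:175--201, 1991.

\end{thebibliography}

\end{document}
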